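# Variance estimation for Sequential Monte Carlo algorithms: sharp error bounds for backward sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how accurately backward sampling estimates the asymptotic variance of a particle filter. Janati El Idrissi, Le Corff and Petetin proved that their estimators of the individual variance terms converge in $\mathbf L_2$ at rate $N^{-1/2}$, for strongly mixing models and a fixed horizon $t$. They left open the dependence on $t$ and the comparison with genealogy tracing. We show that this rate holds in every $\mathbf L_p$ without mixing, and that backward sampling is never less accurate than genealogy tracing. Under strong mixing we then determine the dependence on $t$. For $t\le N$, the relative mean square error of a variance term is of order $t/N$ with backward weights, or with as few as two backward draws, whereas it reaches $t^2/N$ with genealogy tracing. Both orders are sharp. As an application, we identify the long-term bias of the backward variance estimator of the predictor and remove it at no extra cost.

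## 1. Introduction

Sequential Monte Carlo (SMC) methods approximate a sequence of distributions, such as the predictive distributions of a hidden Markov model, by a population of $N$ particles that is repeatedly weighted, resampled and moved. Their estimates satisfy central limit theorems [5], but the asymptotic variances are intractable. To report an error bar, one must estimate them, preferably from the same run.

Chan and Lai [3] did so using the genealogy of the particles. Lee and Whiteley [11] wrote the asymptotic variance in terms of measures $\mathcal Q_{b,t}$, indexed by binary strings $b$, and gave unbiased genealogical estimators of these measures with mean square error $\mathcal O(1/N)$ at a fixed horizon $t$. Their construction was extended to adaptive algorithms in [7], and recently to modified potentials in [2]. Genealogies degenerate as $t$ grows, which has led to estimators that trace them over a fixed [13] or adaptive [12] lag.

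Janati El Idrissi, Le Corff and Petetin [9] instead replaced ancestral links by backward weights, or by $M$ draws from these weights as in the *PaRIS* algorithm [15]. Their main result [9, Theorem 4.4] gives $\mathbf L_2$ convergence when the transition densities are positive and bounded, and the rate $N^{-1/2}$ when they are also bounded away from zero. As stated in [9, Remark 4.5], the dependence on $t$ was unknown both for their estimator and for the genealogical one. To our knowledge it has remained so, and the advantage of backward sampling has only been observed numerically.

Our first contribution is to remove all three conditions on the densities. The backward estimators are Rao–Blackwellizations of the genealogical one (Proposition 4.1), and they converge at rate $N^{-1/2}$ in every $\mathbf L_p$ (Theorem 4.2).

Our main contribution is the dependence on the horizon. Under the assumptions that give the rate in [9], we bound the squared relative $\mathbf L_p$ error by $(1+Cp/N)^{t+1}-1$, with $C$ explicit and independent of $b$ (Theorem 4.4). An example shows that this form is optimal. When the potentials are bounded below, we show that the order $t/N$ persists for every $M\ge2$. For genealogy tracing, the worst mean square error over strings with $n$ ones has exact order $t^{n+1}/N$ (Theorem 4.6).

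We next consider the estimator that [9] recommends in practice. Up to horizons of order $N$ its fluctuations stay of order $N^{-1/2}$, but it underestimates the variance by an explicit exponential factor, which can be divided out (Theorem 5.1).

Section 3 reviews the framework, and Sections 4 and 5 state the results. The proofs are in Appendix A, and the two external inequalities they use are stated in Appendix B.

## 2. Notations

We write $\mu(h)=\int h\,\mathrm d\mu$, $\mathrm M[h](x)=\int \mathrm M(x,\mathrm dy)h(y)$ and $h^{\otimes2}(x,x')=h(x)h(x')$. The unit function is $\mathbf 1$, the supremum norm is $|\cdot|_\infty$, and the $\mathbf L_p$ norm of a random variable is $\|\cdot\|_p$. We set $[a:b]=\mathbb N\cap[a,b]$ and $[N]=[1:N]$.

A vector $w$ on a finite set is identified with a signed measure. Its usual norms are $|w|_1,|w|_2,|w|_\infty$, its mass is $\sum_xw(x)$, and $|w|(A)=\sum_{x\in A}|w(x)|$.

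For $b\in\mathcal B_t:=\{0,1\}^{t+1}$, let $|b|=\sum_{s=0}^t b_s$. The null string is $\mathbf 0$, and $e_s$ has a single one, at position $s$. A string used at an earlier time is implicitly truncated.

## 3. Sequential Monte Carlo

### 3.1. Definitions

On a measurable space $(\mathsf X,\mathcal X)$, consider a probability measure $\mathrm M_0$, Markov kernels $(\mathrm M_t)_{t\ge1}$ and potentials $(g_t)_{t\ge0}$. The following standing assumptions are those of [9].

**(A1)** The measures $\mathrm M_0$ and $\mathrm M_t(x,\cdot)$ have densities $m_0$ and $m_t(x,\cdot)$ with respect to a measure $\nu$.

**(A2)** There is a constant $G_\infty$ such that $0<g_t\le G_\infty$ for all $t$.

Let $\mathbf Q_t(x,\mathrm dy)=g_{t-1}(x)\mathrm M_t(x,\mathrm dy)$ and $\mathbf Q_{s+1:t}=\mathbf Q_{s+1}\cdots\mathbf Q_t$, an empty product being the identity. The unnormalized and predictive measures are $\gamma_t=\mathrm M_0\mathbf Q_{1:t}$ and $\eta_t=\gamma_t/\gamma_t(\mathbf 1)$.

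### 3.2. Particle filter

Let $N\ge2$. The bootstrap filter draws $\xi_0^{1:N}$ independently from $\mathrm M_0$. At time $t\ge1$, independently for each $k\in[N]$, it draws an ancestor $A_{t-1}^k$ from the normalized weights $\mathcal W_{t-1}^i\propto g_{t-1}(\xi_{t-1}^i)$, and then $\xi_t^k\sim\mathrm M_t(\xi_{t-1}^{A_{t-1}^k},\cdot)$. Its estimates are
$$
\eta_t^N=\frac1N\sum_{k=1}^N\delta_{\xi_t^k},\qquad \gamma_t^N=\Big\{\prod_{s=0}^{t-1}\eta_s^N(g_s)\Big\}\eta_t^N .
$$
We denote by $\Xi$ the $\sigma$-field generated by the particles at all times, *without* the ancestors. The backward weights are
$$
\beta_t(k,i)=\frac{\mathcal W_{t-1}^i\,m_t(\xi_{t-1}^i,\xi_t^k)}{\sum_j\mathcal W_{t-1}^j\,m_t(\xi_{t-1}^j,\xi_t^k)} .
$$
The denominator is the conditional density of $\xi_t^k$ evaluated at $\xi_t^k$, so it is almost surely positive.

### 3.3. Asymptotic variance estimation in particle filters

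The asymptotic variances of $\gamma_t^N(h)$ and $\eta_t^N(h)$ are
$$
\mathcal V^\infty_{\gamma,t}(h)=\sum_{s=0}^t\big\{\gamma_s(\mathbf 1)\gamma_s(\mathbf Q_{s+1:t}[h]^2)-\gamma_t(h)^2\big\},\qquad
\mathcal V^\infty_{\eta,t}(h)=\frac{\mathcal V^\infty_{\gamma,t}(h-\eta_t(h))}{\gamma_t(\mathbf 1)^2}.\tag{3.1}
$$
Following [1, 11], let
$$
\mathcal M_s^0(x,x';\mathrm dy,\mathrm dy')=\mathrm M_s(x,\mathrm dy)\mathrm M_s(x',\mathrm dy'),\qquad
\mathcal M_s^1(x,x';\mathrm dy,\mathrm dy')=\mathrm M_s(x,\mathrm dy)\delta_y(\mathrm dy'),
$$
with no arguments $x,x'$ when $s=0$. For $b\in\mathcal B_t$, define a measure on pairs of paths by
$$
\mathcal Q_{b,t}(\mathrm dx_{0:t},\mathrm dx'_{0:t})=\mathcal M_0^{b_0}(\mathrm dx_0,\mathrm dx_0')\prod_{s=1}^tg_{s-1}^{\otimes2}(x_{s-1},x_{s-1}')\,\mathcal M_s^{b_s}(x_{s-1},x'_{s-1};\mathrm dx_s,\mathrm dx'_s).
$$
With $h^{\otimes2}$ evaluated at $(x_t,x_t')$, we have
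$$
\mathcal V^\infty_{\gamma,t}(h)=\sum_{s=0}^t\big\{\mathcal Q_{e_s,t}(h^{\otimes2})-\mathcal Q_{\mathbf 0,t}(h^{\otimes2})\big\}.
$$
Each term is the variance contributed by one time step. In [11] these terms are estimated separately in order to allocate particles over time.

## 4. Variance estimation with backward sampling

In Section 4.1 we place the existing estimators in one family and order them. Section 4.2 treats a fixed horizon, and Sections 4.3 and 4.4 let the horizon grow.

### 4.1. Term by term variance estimators

Given $\Xi$, let $J_s^a(k)\sim\beta_s(k,\cdot)$ be independent over $s\ge1$, $a\ge1$ and $k\in[N]$. We call the random map $J_s^a:[N]\to[N]$ the $a$-th *layer* at time $s$.

Fix $M\in\{1,2,\dots,\infty\}$. Given the particles and the layers, a *walk* is a Markov chain $(K_s,L_s)$ on $[N]^2$ that runs backward from $s=t$ to $s=0$.

- If $M<\infty$, the walk picks $a$ uniformly in $[M]$ at each step and sets $K_{s-1}=J_s^a(K_s)$. When $K_s\ne L_s$, it also sets $L_{s-1}=J_s^a(L_s)$.
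- If $M=\infty$, these assignments are replaced by independent draws from $\beta_s(K_s,\cdot)$ and $\beta_s(L_s,\cdot)$.
- In both cases, when $K_s=L_s$, the index $L_{s-1}$ is drawn independently from $\mathcal W_{s-1}$.

The walk *follows* $b$ if, for every $s$, $K_s=L_s$ exactly when $b_s=1$. With $(K_t,L_t)$ uniform on $[N]^2$ and $c_{b,t}=N^{|b|}(\frac N{N-1})^{t+1-|b|}$, set
$$
\mathcal Q^{N,M}_{b,t}(h)=c_{b,t}\,\gamma_t^N(\mathbf 1)^2\;\mathbb E\Big[\mathbb 1\{\text{the walk follows }b\}\,h\big(\xi_{0:t}^{K_{0:t}},\xi_{0:t}^{L_{0:t}}\big)\,\Big|\,\Xi,J\Big].\tag{4.1}
$$
For $M=\infty$ this is the backward estimator of [9, Theorem 4.4]. For $2\le M<\infty$ it is the PaRIS estimator of [9, Theorem 4.9], extended to functions of paths. Online recursions for both are given in [9]. The two associated variance estimators are
$$
\overline{\mathcal V}^{N,M}_{\gamma,t}(h)=\sum_{s=0}^t\big\{\mathcal Q^{N,M}_{e_s,t}(h^{\otimes2})-\mathcal Q^{N,M}_{\mathbf 0,t}(h^{\otimes2})\big\},\qquad
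\mathcal V^{N,M}_{\gamma,t}(h)=N\big\{\gamma_t^N(h)^2-\mathcal Q^{N,M}_{\mathbf 0,t}(h^{\otimes2})\big\}.
$$

It is known from particle smoothing that, given the particles, the ancestors are independent draws from the backward weights (see [6, 14, 4]). This has the following consequence here.

**Proposition 4.1.** *Assume (A1–A2). The estimators $\mathcal Q^{N,1}_{b,t}$ have, jointly with the particles, the same law as the genealogical estimators of [11]. Moreover, let $X^M=X_0+\sum_{b\in\mathcal B_t}\mathcal Q^{N,M}_{b,t}(h^b)$, where $X_0$ and the functions $h^b$ may depend measurably on the particles. For every convex $\Phi:\mathbb R\to\mathbb R_+$ and every finite $M$,*
$$
\mathbb E[\Phi(X^\infty)]\le\mathbb E[\Phi(X^{M+1})]\le\mathbb E[\Phi(X^M)].
$$

The proof is in Section A.2. In particular, for every $N$ and $t$, the mean square error of each variance estimator is at most that of its genealogical counterpart.

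### 4.2. Convergence without mixing

**Theorem 4.2.** *Assume (A1–A2). For all $1\le M\le\infty$, $N\ge2$, $t\in\mathbb N$, $b\in\mathcal B_t$, integers $p\ge2$ and bounded measurable $h$,*
$$
\big\|\mathcal Q^{N,M}_{b,t}(h)-\mathcal Q_{b,t}(h)\big\|_p\le\frac{5\sqrt p\,(2pG_\infty^2)^t\,|h|_\infty}{\sqrt N}.
$$
*If $h$ only satisfies $\mathcal Q_{b,t}(|h|)<\infty$, then $\mathcal Q^{N,M}_{b,t}(h)\to\mathcal Q_{b,t}(h)$ in $\mathbf L_1$.*

**Corollary 4.3.** *Assume (A1–A2). For every $M$ and bounded $h$, both $\overline{\mathcal V}^{N,M}_{\gamma,t}(h)$ and $\mathcal V^{N,M}_{\gamma,t}(h)$ converge to $\mathcal V^\infty_{\gamma,t}(h)$ almost surely, and at rate $N^{-1/2}$ in every $\mathbf L_p$. They converge in $\mathbf L_1$ whenever $\gamma_t(h^2)<\infty$.*

The proofs are in Section A.3. For $p=2$ and functions of $(x_t,x'_t)$, the rate also follows by combining Proposition 4.1 with [11, Theorem 2]. The corollary strengthens the weak consistency of [9, Theorems 4.7 and 4.10]. Its last condition is necessary for the asymptotic variance to be finite.

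### 4.3. Dependence on the time horizon

We measure accuracy by the relative error
$$
\mathcal E^{N,M}_{p}(b,t)=\sup_{|h|_\infty\le1}\frac{\|\mathcal Q^{N,M}_{b,t}(h)-\mathcal Q_{b,t}(h)\|_p}{\mathcal Q_{b,t}(\mathbf 1)} .
$$
The next assumption gathers the three conditions under which [9] obtains a rate.

**(A3)** There are constants $0<\sigma_-\le\sigma_+$ such that $\sigma_-\le m_t\le\sigma_+$ for all $t\ge1$.

Set $\rho=\sigma_+/\sigma_-$, $\kappa_0=\rho$, and $\kappa_t=\rho\max_{s<t}|g_s|_\infty/\eta_s(g_s)$ for $t\ge1$.

**Theorem 4.4.** *Assume (A1–A3). For all $N\ge2$, $t\in\mathbb N$, $b\in\mathcal B_t$ and real $p\ge2$,*
$$
\mathcal E^{N,\infty}_p(b,t)^2\le\Big(1+\frac{16\,p\,\kappa_t^{16}}N\Big)^{t+1}-1.\tag{4.2}
$$
*In addition, if $|h|_\infty\le1$ and $0<\varepsilon\le1$,*
$$
\mathbb P\Big(\big|\mathcal Q^{N,\infty}_{b,t}(h)-\mathcal Q_{b,t}(h)\big|\ge\varepsilon\,\mathcal Q_{b,t}(\mathbf 1)\Big)\le\exp\Big(2-\frac{N\varepsilon^2}{240\,\kappa_t^{16}(t+1)}\Big).
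$$

The proof is in Section A.4. The sequence $\kappa_t$ is bounded as soon as $\inf_s\eta_s(g_s)>0$. A number of particles linear in $t$ then suffices, whatever the string $b$. The next example shows that the dependence on $t$ and $N$ in (4.2) cannot be improved.

**Example 4.5.** Let $\nu$ be a probability measure and $m_t\equiv1$. Let $g_t=g$ be bounded, bounded away from zero, and not $\nu$-a.e. constant. Then all particles are independent and $\beta_s(k,\cdot)=\mathcal W_{s-1}$. Hence $\mathcal Q^{N,\infty}_{b,t}(\mathbf 1)=\prod_{s<t}Y_s$, with independent factors
$$
Y_s=\frac1{N(N-1)}\sum_{i\ne j}g(\xi_s^i)g(\xi_s^j)\ \text{ if }b_s=0,\qquad Y_s=\frac1N\sum_ig(\xi_s^i)^2\ \text{ if }b_s=1 .
$$
Each factor has relative variance at least $c/N$, where $c=\min\{4\operatorname{Var}_\nu(g)/\nu(g)^2,\ \operatorname{Var}_\nu(g^2)/\nu(g^2)^2\}>0$. With Proposition 4.1, this gives, for all $b$, $t$, $N$ and $M$,
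$$
\mathcal E^{N,M}_2(b,t)^2\ge(1+c/N)^t-1 .
$$

### 4.4. The PaRIS and genealogical estimators

For finite $M$ we add a classical condition.

**(A4)** There is a constant $G_->0$ such that $g_t\ge G_-$ for all $t$.

Set $B=\max\{2,\ G_\infty\sigma_+/(G_-\sigma_-)\}$.

**Theorem 4.6.** *Assume (A1–A4).*

*(i) For each integer $p\ge2$ there is $C=C(B,p)$ such that, for all $2\le M<\infty$, $N\ge2$, $t\in\mathbb N$ and $b\in\mathcal B_t$,*
$$
\mathcal E^{N,M}_p(b,t)^2\le C^{|b|+1}\,\frac{t+1}N\,e^{C(t+1)/N}.
$$

*(ii) For each $n\ge1$ there are $c,C,t_0>0$, depending only on $B$ and $n$, such that for $t_0\le t\le N$,*
$$
c\,\frac{t^{n+1}}N\le\max_{|b|=n}\mathcal E^{N,1}_2(b,t)^2\le C\,\frac{t^{n+1}}N .
$$

*(iii) There is $C=C(B)$ such that $\mathbb P\big(\mathcal Q^{N,1}_{e_s,t}(\mathbf 1)\ne0\big)\le CN/(t-s)^2$ for all $s<t$.*

The proof is in Section A.5. The lower bound in (ii) holds in every model satisfying the assumptions. When $\sqrt N\ll t\ll N$, the genealogical estimate of $\mathcal Q_{e_0,t}$ is exactly zero with probability tending to one, while with two backward draws the relative error tends to zero. A transition between one and two draws was first found by Olsson and Westerborn [15], for smoothing of additive functionals.

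**Remark 4.7.** Theorem 4.6 compares individual terms at equal $N$. It does not compare running times, which are larger for the backward estimators. Nor does it give a lower bound for sums of terms, in which errors may cancel. The constants are not optimized.

## 5. Application to the variance of the predictor

The estimator of $\mathcal V^\infty_{\eta,t}(h)$ recommended in [9] uses only the null string:
$$
\mathcal V^{N,M}_{\eta,t}(h)=-\frac{N\,\mathcal Q^{N,M}_{\mathbf 0,t}\big(\{h-\eta_t^N(h)\}^{\otimes2}\big)}{\gamma_t^N(\mathbf 1)^2}.
$$
Its long-term behavior is governed by
$$
D_t^{N,M}=\frac{\mathcal Q^{N,M}_{\mathbf 0,t}(\mathbf 1)}{\gamma_t^N(\mathbf 1)^2}\qquad\text{and}\qquad\Lambda_t=\frac{\mathcal V^\infty_{\gamma,t}(\mathbf 1)}{\gamma_t(\mathbf 1)^2}\ge0 .
$$
The first is proportional to the sum of the entries of the matrix that the algorithm of [9] already propagates. The second is the relative asymptotic variance of the normalizing constant estimate.

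**Theorem 5.1.** *Assume (A1–A4). There are $C$ and $N_0$, depending only on $B$, such that the following holds for $N\ge N_0$ and $|h|_\infty\le1$.*

*(i) For all $t\in\mathbb N$,*
$$
\bigg\|\frac{\mathcal V^{N,\infty}_{\eta,t}(h)}{D_t^{N,\infty}}-\mathcal V^\infty_{\eta,t}(h)\bigg\|_2\le\frac C{\sqrt N},\qquad\big\|N\log D_t^{N,\infty}+\Lambda_t\big\|_2\le\frac{C(t+1)}{\sqrt N}.
$$

*(ii) For $2\le M<\infty$ and $t\le N^2$,*
$$
\mathbb E\Big[\big(\mathcal V^{N,M}_{\eta,t}(h)-\mathcal V^{N,\infty}_{\eta,t}(h)\big)^2+\big(D_t^{N,M}-D_t^{N,\infty}\big)^2\,\Big|\,\Xi\Big]\le\frac{C\,(D_t^{N,\infty})^2}{MN}.
$$

*(iii) For $2\le M\le\infty$ and $t\le N^2$,*
$$
\big\|\mathcal V^{N,M}_{\eta,t}(h)-e^{-\Lambda_t/N}\,\mathcal V^\infty_{\eta,t}(h)\big\|_2\le\frac{C(1+t/N)}{\sqrt N}.
$$

The proof is in Section A.6. By (iii), uniformly over $t\le N$ and $M\ge2$,
$$
\big\|\mathcal V^{N,M}_{\eta,t}(h)-\mathcal V^\infty_{\eta,t}(h)\big\|_2=\big(1-e^{-\Lambda_t/N}\big)\mathcal V^\infty_{\eta,t}(h)+\mathcal O(N^{-1/2}).
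$$
For mixing models, this establishes the pattern of stable spread and slowly growing bias reported numerically in [9, Section 6.1].

Dividing by $D_t^{N,M}$ removes the factor $e^{-\Lambda_t/N}$. For $M=\infty$, this is part (i). For $2\le M<\infty$, parts (i) and (ii) and Chebyshev's inequality show that $\mathcal V^{N,M}_{\eta,t}(h)/D_t^{N,M}$, with the convention $0/0=0$, has error $\mathcal O_{\mathbb P}(N^{-1/2})$ uniformly over $t\le N^2$.

## Appendix A. Proofs

### A.1. Preliminaries

Given the past, $(A_{s-1}^k,\xi_s^k)$ has law $\mathcal W_{s-1}^i\,m_s(\xi_{s-1}^i,x)\,\nu(\mathrm dx)$. This is the product of its $x$-marginal and the backward weight, and neither factor involves earlier ancestors. Multiplying over $k$ and $s$ shows that $(\xi,A)$ and $(\xi,J^1)$ have the same law.

Let $\mathcal G_s$ be generated by the particles and layers up to time $s$, with $\mathcal G_{-1}$ trivial. Put $\zeta_0^k=\xi_0^k$ and $\zeta_s^k=(\xi_s^k,(J_s^a(k))_{a})$. Given $\mathcal G_{s-1}$, the $\zeta_s^k$ are i.i.d., and for $s\ge1$,
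$$
\mathbb P\big(J_s^a(k)=i,\ \xi_s^k\in\mathrm dx\mid\mathcal G_{s-1}\big)=\mathcal W_{s-1}^i\,\mathrm M_s(\xi_{s-1}^i,\mathrm dx).\tag{A.1}
$$

Fix $b$ and $M$. Let $q_s[f](k,l)$ be the right-hand side of (4.1) at time $s$, for the function $f$ and a walk started at $(k,l)$. It depends only on $\mathcal G_{s-1}$, $\zeta_s^k$ and $\zeta_s^l$, and $\mathcal Q_{b,s}^{N,M}(f)=N^{-2}\sum_{k,l}q_s[f](k,l)$. Write $q_s=q_s[\mathbf 1]$ and
$$
r_s(k)=\frac1N\sum_l\{q_s(k,l)+q_s(l,k)\}.
$$
Then $r_0\equiv2$, and the law of $r_s(k)$ does not depend on $k$. Let $\mathsf R_s$ be the transition matrix of the walk from time $s$ to time $s-1$, and let $\omega_{s}=\eta_s^N(g_s)$. Conditioning on the first step of the walk gives
$$
q_s(k,l)=\omega_{s-1}^2\Big\{\tfrac N{N-1}\mathbb 1_{k\ne l,\,b_s=0}+N\mathbb 1_{k=l,\,b_s=1}\Big\}\sum_{i,j}\mathsf R_s(k,l;i,j)\,q_{s-1}(i,j).\tag{A.2}
$$

For bounded $h$, set $h_t=h$ and $h_{s-1}=g_{s-1}^{\otimes2}\mathcal M_s^{b_s}[h_s]$, where the kernel integrates out the time-$s$ coordinates. Thus $\mathcal Q_{b,s}(h_s)=\mathcal Q_{b,t}(h)$. When $h=\mathbf 1$ we write $\mathbf 1_s$, so that $|h_s|\le|h|_\infty\mathbf 1_s$.

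**Lemma A.1.** *The estimator $\mathcal Q^{N,M}_{b,t}(h)$ is unbiased. For $p\ge2$, both $\|\mathcal Q^{N,M}_{b,t}(h)-\mathcal Q_{b,t}(h)\|_p^2$ and $\|\mathcal Q^{N,M}_{b,t}(h)\|_p^2-\mathcal Q_{b,t}(h)^2$ are at most*
$$
\frac{4p}N\sum_{s=0}^t|h_s|_\infty^2\,\|r_s(1)\|_p^2 .
$$

*Proof.* We first check that $X_s=\mathcal Q^{N,M}_{b,s}(h_s)$ is a martingale, a property also used in [7, 9, 2]. Decompose $q_s[h_s]$ over the first step of the walk, as in (A.2), and apply (A.1) to each of the one or two indices involved. For $M=\infty$, use that $\beta_s(k,i)$ is the conditional probability of $J_s^1(k)=i$.

The braces in (A.2) sum to $N^2$ over $(k,l)$, and $\omega_{s-1}\mathcal W_{s-1}^i=g_{s-1}(\xi_{s-1}^i)/N$. This gives $\mathbb E[X_s\mid\mathcal G_{s-1}]=X_{s-1}$. Also $\mathbb E[X_0]=\mathcal M_0^{b_0}(h_0)=\mathcal Q_{b,t}(h)$.

Now refine the martingale by revealing $\zeta_s^1,\dots,\zeta_s^N$ one at a time. The increment for $\zeta_s^k$ is a conditional expectation of $X_s-X_s'$, where the prime means that $\zeta_s^k$ is replaced by a conditionally independent copy. Only row $k$ and column $k$ of $q_s[h_s]$ change, so
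$$
|X_s-X'_s|\le|h_s|_\infty\{r_s(k)+r_s'(k)\}/N .
$$
The increment therefore has $\mathbf L_p$ norm at most $2|h_s|_\infty\|r_s(1)\|_p/N$. Iterating Theorem B.1 from the initial value $0$, or from $\mathcal Q_{b,t}(h)$, gives the two bounds. ∎

Under (A3–A4), we will repeatedly use
$$
\frac1{BN}\le\beta_s(k,i)\le\frac BN,\qquad\frac1{BN}\le\mathcal W_s^i\le\frac BN.\tag{A.3}
$$
In particular, $\beta_s$ and $\beta_s\otimes\beta_s$ contract the norm $|\cdot|_1$ of signed measures of zero mass by the factor $\varrho:=1-B^{-2}$.

### A.2. Proof of Proposition 4.1

The first claim holds because $(\xi,J^1)$ has the law of $(\xi,A)$.

Given $\Xi$, the variable $X^M$ is an affine function of each of the independent matrices $\mathsf R_1,\dots,\mathsf R_t$. The conditional mean of $\mathsf R_s$ is the corresponding matrix for $M=\infty$. Hence $X^\infty=\mathbb E[X^{M+1}\mid\Xi]$.

The matrix built from $M+1$ layers is the average of the $M+1$ matrices obtained by deleting one layer. Therefore $X^{M+1}$ is an average of $(M+1)^t$ variables, each distributed as $X^M$. Jensen's inequality gives both inequalities. ∎

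### A.3. Proof of Theorem 4.2 and Corollary 4.3

By Proposition 4.1, it suffices to prove the $\mathbf L_p$ bound for $M=1$. Fix $s\ge1$, condition on $\mathcal G_{s-1}$, and put $\omega=\omega_{s-1}$ and $I=J^1_s(1)$.

If $b_s=1$, then (A.2) gives
$$
r_s(1)=2\omega^2\sum_j\mathcal W_{s-1}^jq_{s-1}(I,j)\le2G_\infty\,\omega\, r_{s-1}(I).
$$
If $b_s=0$, it gives
$$
r_s(1)=\frac{\omega}{N-1}\sum_j\{q_{s-1}(I,j)+q_{s-1}(j,I)\}\,\omega n_j,\qquad n_j=\#\{l\ne1:J_s^1(l)=j\}.
$$
Here $n_j$ is binomial with parameters $(N-1,\mathcal W_{s-1}^j)$ and is independent of $I$.

A binomial variable $n$ with mean $\mu$ satisfies $\mathbb E[n^p]\le\mu\,\mathbb E[(1+n)^{p-1}]$, so $\|n\|_p\le\mu+p-1$ by induction. Thus $\omega n_j$ has conditional $\mathbf L_p$ norm at most $pG_\infty$. By Minkowski's inequality given $I$, in both cases,
$$
\mathbb E[r_s(1)^p\mid\mathcal G_{s-1}]\le(2pG_\infty)^p\,\omega^p\sum_i\mathcal W_{s-1}^i\,r_{s-1}(i)^p\le(2pG_\infty^2)^p\,\frac1N\sum_ir_{s-1}(i)^p.
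$$
Hence $\|r_s(1)\|_p\le2(2pG_\infty^2)^s$. Since $|h_s|_\infty\le G_\infty^{2(t-s)}|h|_\infty$, Lemma A.1 bounds the squared error by
$$
\frac{16p}N\,G_\infty^{4t}|h|_\infty^2\sum_{s=0}^t(2p)^{2s}\le\frac{25p}N\,(2pG_\infty^2)^{2t}|h|_\infty^2 .
$$

Unbiasedness extends to nonnegative functions by monotone convergence. Replacing an integrable $h$ by a bounded $h'$ thus changes the $\mathbf L_1$ error by at most $2\mathcal Q_{b,t}(|h-h'|)$, which can be made arbitrarily small. This proves the theorem.

For the corollary, we use the expansion of [1, 11, 9]. Every walk follows exactly one string, so $\gamma_t^N(h)^2=\sum_bc_{b,t}^{-1}\mathcal Q^{N,M}_{b,t}(h^{\otimes2})$. It follows that $\mathcal V^{N,M}_{\gamma,t}(h)-\overline{\mathcal V}^{N,M}_{\gamma,t}(h)$ is a linear combination of the $\mathcal Q^{N,M}_{b,t}(h^{\otimes2})$ with deterministic coefficients $\mathcal O(1/N)$. The rates follow from the theorem. Almost sure convergence follows from the case $p=4$ and the Borel–Cantelli lemma.

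Finally, the $(x_t,x_t')$-marginal of $\mathcal Q_{b,t}$ is symmetric. This is clear for $b=\mathbf 0$. Otherwise the two coordinates agree at the last one of $b$ and evolve symmetrically afterwards. Hence
$$
\mathcal Q_{b,t}(|h|^{\otimes2})\le\mathcal Q_{b,t}(h^2\otimes\mathbf 1)\le G_\infty^t\,\gamma_t(h^2),
$$
which gives the $\mathbf L_1$ statement. ∎

### A.4. Proof of Theorem 4.4

Write $\kappa=\kappa_t$, $z_s=\mathcal Q_{b,s}(\mathbf 1)$ and $Z_s=\mathcal Q^{N,\infty}_{b,s}(\mathbf 1)$, with $z_{-1}=Z_{-1}=1$.

Let $s<t$. By (A3), and Jensen's inequality when $b_s=1$, we have $\mathcal M_s^{b_s}[g_s^{\otimes2}]\ge\eta_s(g_s)^2/\rho^2$. Therefore
$$
z_{s+1}\ge z_s\,|g_s|_\infty^2/\kappa^2.\tag{A.4}
$$
Next, $\mathbf 1_s=g_s^{\otimes2}\varphi$, where $\varphi=\mathcal M_{s+1}^{b_{s+1}}[\mathbf 1_{s+1}]$ satisfies $\sup\varphi\le\rho^2\inf\varphi$. Since $z_t=\mathcal Q_{b,s}(\mathbf 1_s)\ge z_{s+1}\inf\varphi$, inequality (A.4) yields
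$$
|\mathbf 1_s|_\infty\le\rho^2|g_s|_\infty^2\,z_t/z_{s+1}\le\kappa^4z_t/z_s .
$$
The resulting bound also holds for $s=t$.

For $1\le s\le t$, both $\omega_{s-1}\beta_s(k,i)$ and $\omega_{s-1}\mathcal W^i_{s-1}$ are at most $\rho|g_{s-1}|_\infty/N$. By (A.2) and (A.4),
$$
r_s(k)\le2\rho^2|g_{s-1}|_\infty^2Z_{s-1}\le2\kappa^4z_s\,Z_{s-1}/z_{s-1}.
$$
The resulting bound also holds for $s=0$.

Put $x_s=\|Z_s/z_s\|_p^2$ and $a=16p\kappa^{16}/N$. Lemma A.1 now gives
$$
\mathcal E_p^{N,\infty}(b,t)^2\le a\sum_{s=0}^tx_{s-1},\qquad x_t\le1+a\sum_{s=0}^tx_{s-1}.
$$
The second inequality holds with the same $a$ at every earlier horizon, because $\kappa_t$ is nondecreasing. By induction $x_{s}\le(1+a)^{s+1}$, and (4.2) follows.

For the deviation bound, let $a'=16\kappa^{16}(t+1)/N$ and $p=\varepsilon^2/(2e^2a')$. If $p\ge2$, the right-hand side of (4.2) is at most $e^{a'p}-1\le2a'p=\varepsilon^2/e^2$, and Markov's inequality bounds the probability by $e^{-p}$. If $p<2$, the bound $e^{2-p}$ is trivial. We conclude using $32e^2<240$. ∎

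### A.5. Proof of Theorem 4.6

The supporting Lemmata A.2 and A.3 are proved in Section A.7.

*Upper bounds.* Under (A3–A4), $\sup\mathbf 1_s\le B^2\inf\mathbf 1_s$. Neither $\mathbf 1_s$ nor $\mathcal Q_{b,s}(\mathbf 1)$ depends on $b_s$. Changing one entry of $b$ thus changes $\mathcal Q_{b,t}(\mathbf 1)=\mathcal Q_{b,s}(\mathbf 1_s)$ by a factor at most $B^2$. Since $\mathcal Q_{\mathbf 0,t}(\mathbf 1)=\gamma_t(\mathbf 1)^2$, we obtain
$$
B^{-2|b|}\le\frac{\mathcal Q_{b,t}(\mathbf 1)}{\gamma_t(\mathbf 1)^2}\le B^{2|b|},\qquad|\mathbf 1_s|_\infty\le B^{2|b|+2}\,\frac{\mathcal Q_{b,t}(\mathbf 1)}{\gamma_s(\mathbf 1)^2}.\tag{A.5}
$$
For $M\ge2$, apply Lemma A.3 given $\Xi$, and then Lemma A.2:
$$
\|r_s(1)\|_p\le2C^{|b|}\Big(\frac N{N-1}\Big)^{s+1}\|\gamma_s^N(\mathbf 1)\|_{2p}^2\le2C^{|b|}e^{C(s+1)/N}\gamma_s(\mathbf 1)^2 .
$$
For $M=1$ and $p=2$, the same bound holds with an extra factor $(t+1)^{|b|/2}$. Inserting these bounds and (A.5) in Lemma A.1 proves (i) and the upper bound in (ii).

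*Lower bound in (ii).* Let $\ell=\lfloor(t+1)/n\rfloor$, and take $t_0$ large enough that $\ell\ge4$ and $N\ge12B$. Consider the blocks $[t+1-j\ell:t-(j-1)\ell]$, $j\in[n]$, and let $b$ have its ones at their left ends.

Work given $\Xi$. Let $X$ be the probability, given the layers, that a uniformly started walk with $M=1$ follows $b$. We consider two walks $(K,L)$ and $(K',L')$, with independent uniform starting points, under two laws:

- under $\mathbb P_1$, they are independent given one common set of layers, with $M=1$, and the layers are averaged out;
- under $\mathbb P_\infty$, they are independent walks with $M=\infty$.

Let $F$ be the event that both follow $b$, and $O$ the event that they share an index at some time. The two laws have the same transitions from any state in which the walks share no index, so they agree on $O^c$. Consequently,
$$
\operatorname{Var}(X\mid\Xi)=\mathbb P_1(F)-\mathbb P_\infty(F)=\mathbb P_1(F\cap O)-\mathbb P_\infty(F\cap O).
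$$

Under $\mathbb P_\infty$, the first walk follows $b$ with probability at most $(B/N)^n$, by (A.3). Given such a path, the second walk follows $b$ and shares an index with it at a specified time with probability at most $4(B/N)^{n+1}$. Hence
$$
\mathbb P_\infty(F\cap O)\le4(t+1)(B/N)^{2n+1}.
$$

Under $\mathbb P_1$, consider the following scenarios, read backward in time.

1. In the first block, $K$ merges with $K'$ at a chosen interior time, and $L$ merges with $L'$ at a different chosen interior time. From then on $K=K'$.
2. In each later block, $L$ and $L'$ start from fresh draws and merge at a chosen interior time.
3. At the left end of every block, the two remaining positions merge.
4. No other coincidence occurs.

There are $(\ell-2)^n(\ell-3)$ such scenarios. They are disjoint and contained in $F\cap O$, and each prescribes $2n+1$ mergers at distinct times.

At each time, at most four positions are drawn independently from laws satisfying (A.3). They are all distinct with probability at least $1-6B/N$. A prescribed pair is the only coincidence with probability at least $(1-6B/N)/(BN)$, as one sees by drawing one member of that pair last. Since $t\le N$, each scenario has probability at least
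$$
(BN)^{-2n-1}(1-6B/N)^{t+1}\ge cN^{-2n-1}.
$$

Thus $\operatorname{Var}(X\mid\Xi)\ge N^{-2n-1}(ct^{n+1}-Ct)\ge c'N^{-2n-1}t^{n+1}$ for $t_0$ large. Using $c_{b,t}\ge N^n$ and $\mathbb E[\gamma_t^N(\mathbf 1)^4]\ge\gamma_t(\mathbf 1)^4$, we get
$$
\operatorname{Var}\big(\mathcal Q^{N,1}_{b,t}(\mathbf 1)\big)\ge N^{2n}\,\mathbb E\big[\gamma_t^N(\mathbf 1)^4\operatorname{Var}(X\mid\Xi)\big]\ge c'\gamma_t(\mathbf 1)^4\,t^{n+1}/N .
$$
By (A.5), this proves the lower bound.

*Proof of (iii).* We count surviving lineages, in the spirit of [8, 10]. Work given $\Xi$. Let $n_j$ be the number of distinct ancestors, under $J^1$, at time $t-j$ of the particles at time $t$. Set $Y_j=n_j(n_j-1)$.

Suppose $n$ lineages independently hit a given index with probabilities $p_1,\dots,p_n$. The expected number of lineages lost at that index is $\sum_kp_k-1+\prod_k(1-p_k)$, which is nondecreasing in each $p_k$. With $x=1/(BN)$, it is at least
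$$
nx-1+(1-x)^n\ge\binom n2x^2-\binom n3x^3\ge\frac23\binom n2x^2 .
$$
Summing over the indices gives $\mathbb E[n_{j+1}\mid n_j]\le n_j-Y_j/(3B^2N)$.

Now $Y_{j+1}\le(n_j-1)n_{j+1}$ and $n_j-1\ge\sqrt{Y_j/2}$. By Jensen's inequality, $y_j=\mathbb E[Y_j\mid\Xi]$ satisfies $y_{j+1}\le y_j-cy_j^{3/2}/N$. Hence $y_{j+1}^{-1/2}\ge y_j^{-1/2}+c/(2N)$. As $y_0\le N^2$, we obtain $y_j\le CN^2/(j+1)^2$.

If $\mathcal Q^{N,1}_{e_s,t}(\mathbf 1)\neq0$, two distinct ancestors at time $s+1$ have the same parent. This has probability at most $By_{t-s-1}/N\le CN/(t-s)^2$. ∎

### A.6. Proof of Theorem 5.1

Constants depend only on $B$, and $N_0$ is increased as needed. The supporting Lemma A.4 is proved in Section A.8.

*Step 1: the non-meeting probabilities are nearly constant.* Let $\Delta$ be the diagonal of $[N]^2$, $\Pi_s=\beta_s\otimes\beta_s$ and $P_s=\mathbb 1_{\Delta^c}\Pi_s$. Let $T_s(k,l)$ be the probability that a walk with $M=\infty$, started at $(k,l)$ at time $s$, follows $\mathbf 0$. With $U_0=\mathbf 1$ and $U_s=\Pi_sT_{s-1}$, we have $T_s=\mathbb 1_{\Delta^c}U_s$.

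Put $u_s=\min U_s$ and $\delta_s=\max U_s/u_s-1$. Since $U_s=\Pi_sU_{s-1}-\Pi_s(\mathbb 1_\Delta U_{s-1})$ and $\Pi_s(\cdot,\Delta)\le B/N$,
$$
u_s\ge\Big(1-\frac BN\Big)u_{s-1},\qquad\delta_s\le\frac{(\varrho+B/N)\delta_{s-1}+B/N}{1-B/N}.
$$
Take $N_0$ such that $(\varrho+B/N)/(1-B/N)\le\bar\varrho:=(1+\varrho)/2$ and $(1-B/N)^{-2}\le4/3$. Then $\delta_s\le C/N$, and we may assume $\delta_s\le1$. Thus
$$
u_s\le U_s\le(1+C/N)u_s,\qquad1-B/N\le u_s/u_{s-1}\le1+C/N.\tag{A.6}
$$

*Step 2: proof of (i).* For any vectors related by $v_{s-1}=v_s\beta_s$,
$$
v_s^{\otimes2}(T_s)=v_s^{\otimes2}(U_s)-\sum_iv_s(i)^2U_s(i,i).\tag{A.7}
$$
Here $v_s^{\otimes2}(U_s)$ equals $v_{s-1}^{\otimes2}(T_{s-1})$ if $s\ge1$, and the squared mass of $v_t$ if $s=0$.

From now on, $(\mu_s)$ denotes the sequence started from $\mu_t\equiv1/N$, and $(v_s)$ the one started from $v_t(k)=\{h(\xi_t^k)-\eta_t^N(h)\}/N$. By (A.3), $1\le N|\mu_s|_2^2\le B$ and $N|v_s|_2^2\le C\varrho^{2(t-s)}$.

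Let $d_s=\mu_s^{\otimes2}(T_s)$ and $d_{-1}=1$, so that $D_t^{N,\infty}=c_{\mathbf 0,t}d_t$. By (A.6) and (A.7), $d_s/d_{s-1}=1-|\mu_s|_2^2+\mathcal O(N^{-2})$. Taking logarithms and summing,
$$
\Big|N\log D_t^{N,\infty}+\sum_{s=0}^t\big(N|\mu_s|_2^2-1\big)\Big|\le\frac{C(t+1)}N.\tag{A.8}
$$

Since $v_t$ has zero mass, (A.7) also gives
$$
\frac{\mathcal V^{N,\infty}_{\eta,t}(h)}{D_t^{N,\infty}}=-\frac{Nv_t^{\otimes2}(T_t)}{d_t}=\sum_{s=0}^tN\sum_iv_s(i)^2\,\frac{U_s(i,i)}{d_t}.
$$
By (A.6), $d_t/u_t=1+\mathcal O(1/N)$ and $|U_s(i,i)/d_t-1|\le(1+C/N)^{t-s+1}-1$. The last display therefore differs from $\sum_sN|v_s|_2^2$ by at most
$$
\frac CN\sum_{j\ge0}(j+1)\varrho^{2j}(1+C/N)^j\le\frac{C'}N .
$$

We now apply Lemma A.4 with $f=h-\eta_t(h)$ and with $f=\mathbf 1$. By (3.1), the sum $\sum_s\eta_s(f_s^2)$ equals $\mathcal V^\infty_{\eta,t}(h)$ in the first case and $\Lambda_t+t+1$ in the second. Summing the bounds of the lemma over $s$ proves (i).

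*Step 3: propagation of the sampling noise.* In Steps 3 and 4, all expectations are conditional on $\Xi$, and all times are at most $N^2$.

Let $\widetilde T_s$ be the analogue of $T_s$ for $M$ layers. Put $\epsilon_0=0$ and $\epsilon_s=\widetilde T_s-P_s\widetilde T_{s-1}$. These matrices are martingale differences, symmetric and zero on $\Delta$. Entries of $\epsilon_s$ with disjoint index pairs are uncorrelated. For a $\Xi$-measurable signed measure $w$ on $[N]^2$, let $w_s=wP_t\cdots P_{s+1}$. Then
$$
\mathbb E\big[w(\widetilde T_t-T_t)^2\big]=\sum_{s=1}^t\mathbb E\big[w_s(\epsilon_s)^2\big].\tag{A.9}
$$
Define
$$
\alpha_s=\frac N{u_s^2}\max_{k\ne l}\mathbb E[\epsilon_s(k,l)^2],\qquad\alpha'_s=\frac{N^2}{u_s^2}\max_{k,l,l'\text{ distinct}}\big|\mathbb E[\epsilon_s(k,l)\epsilon_s(k,l')]\big|,
$$
and let $R=\max_{s\le N^2}(\alpha_s+\alpha_s')$, which is finite. At most $2N^2$ ordered pairs of entries share both indices, and at most $4N^3$ share exactly one. Hence
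$$
\mathbb E[w_s(\epsilon_s)^2]\le4NR\,u_s^2\,|w_s|_\infty^2.\tag{A.10}
$$

For $s<t$ we have $|w_s|_\infty\le(B/N)^2|w_{s+1}|_1$, so we need bounds on $|w_s|_1$. For $r>s$,
$$
\Pi_rP_{r-1}\cdots P_{s+1}\mathbf 1\le4u_r/u_s .
$$
If $r=s+1$, this follows from (A.6). If $r>s+1$, use $P_{s+1}\mathbf 1\le T_{s+1}/u_{s+1}$ to bound the left-hand side by $U_r/u_{s+1}$. In particular,
$$
|w_s|_1\le4|w|_1\,u_t/u_s.\tag{A.11}
$$

When $w$ has zero mass, we use the telescoping identity
$$
w_s=w\Pi_t\cdots\Pi_{s+1}-\sum_{r=s+1}^t(w\Pi_t\cdots\Pi_{r+1})\,\mathbb 1_\Delta\,\Pi_rP_{r-1}\cdots P_{s+1}.
$$
The first term has norm at most $\varrho^{t-s}|w|_1$. For $r<t$, we have $|w\Pi_t\cdots\Pi_{r+1}|(\Delta)\le(B/N)\varrho^{t-r-1}|w|_1$. Since $\varrho^{t-r}u_r\le\bar\varrho^{\,t-r}u_t$, it follows that
$$
|w_s|_1\le C\,\frac{u_t}{u_s}\Big\{\Big(\bar\varrho^{\,t-s}+\frac1N\Big)|w|_1+|w|(\Delta)\Big\}.
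$$
Write $\langle w\rangle=N^{-2}|w|_1^2+|w|(\Delta)^2$. Combining this bound with (A.10) and $t\le N^2$ gives
$$
\sum_{s<t}\mathbb E[w_s(\epsilon_s)^2]\le C\,\frac RN\,u_t^2\langle w\rangle.\tag{A.12}
$$
Also $w(T_t)^2\le Cu_t^2\langle w\rangle$, by (A.6). Thus, for every $w$ of zero mass,
$$
\mathbb E[w(\widetilde T_t)^2]\le\mathbb E[w(\epsilon_t)^2]+C(1+R/N)\,u_t^2\langle w\rangle.\tag{A.13}
$$
The first term on the right has coefficient exactly one. This is why two layers suffice in the next step.

*Step 4: proof of (ii).* Fix $k\ne l$. Independently of the layers, draw $X,X'$ i.i.d. from $\Pi_{t+1}((k,l),\cdot)$, and let $w=\delta_X-\delta_{X'}$. Given the earlier layers, $\widetilde T_{t+1}(k,l)$ is an average of $M$ independent copies of $\widetilde T_t(X)$. Hence
$$
\mathbb E[\epsilon_{t+1}(k,l)^2]=\frac1{2M}\mathbb E[w(\widetilde T_t)^2].
$$
Moreover, $\frac12\mathbb E[w(\epsilon_t)^2]\le\alpha_tu_t^2/N$ and $\mathbb E\langle w\rangle\le C/N$. Applying (A.13) given $(X,X')$, and using $u_t^2/u_{t+1}^2\le4/3$, we get
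$$
\alpha_{t+1}\le\frac4{3M}\big\{\alpha_t+C(1+R/N)\big\}.\tag{A.14}
$$

Next let $k,l,l'$ be distinct, and put $\varphi_l(i)=\sum_j\beta_{t+1}(l,j)\widetilde T_t(i,j)$. Given the earlier layers, the covariance of $\epsilon_{t+1}(k,l)$ and $\epsilon_{t+1}(k,l')$ is $M^{-1}\operatorname{Cov}(\varphi_l(I),\varphi_{l'}(I))$, where $I\sim\beta_{t+1}(k,\cdot)$. By the Cauchy–Schwarz inequality, its mean is bounded in absolute value by the maximum over $l$ of
$$
\frac1{2M}\mathbb E[w(\widetilde T_t)^2],\qquad w=(\delta_I-\delta_{I'})\otimes\beta_{t+1}(l,\cdot),
$$
where $I'$ is an independent copy of $I$. Here $\langle w\rangle\le C/N^2$ by (A.3), and
$$
\tfrac12\mathbb E[w(\epsilon_t)^2]\le\max_i\mathbb E\Big[\Big(\sum_j\beta_{t+1}(l,j)\epsilon_t(i,j)\Big)^2\Big]\le\frac{(\alpha_t'+B\alpha_t)u_t^2}{N^2}.
$$
Hence (A.13) gives
$$
\alpha'_{t+1}\le\frac4{3M}\big\{\alpha'_t+B\alpha_t+C(1+R/N)\big\}.\tag{A.15}
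$$

We have $4/(3M)\le2/3$ and $\alpha_0=\alpha_0'=0$. Taking maxima over $t$ in (A.14), and then in (A.15), yields $R\le C(1+R/N)/M$. Therefore $R\le C'/M$ for $N\ge N_0$.

It remains to choose $w$ in (A.9).

- For $w=Nv_t^{\otimes2}$, the mass is zero, $|w|_\infty\le4/N$ and $\langle w\rangle\le32$. By (A.10) for $s=t$ and (A.12), the sum in (A.9) is at most $Cu_t^2/(MN)$.
- For $w=\mu_t^{\otimes2}$, (A.11) gives $|w_s|_\infty\le CN^{-2}u_t/u_s$. By (A.10), the sum is at most $Ctu_t^2/(MN^3)\le Cu_t^2/(MN)$.

After multiplication by $c_{\mathbf 0,t}^2$, these are the two terms in (ii). Since $c_{\mathbf 0,t}u_t\le2D_t^{N,\infty}$, part (ii) follows.

*Step 5: proof of (iii).* For $t\le N^2$, (A.8) and $N|\mu_s|_2^2\ge1$ give $D_t^{N,\infty}\le C$. Since $\Lambda_t\ge0$,
$$
|D_t^{N,\infty}-e^{-\Lambda_t/N}|\le C\,|\log D_t^{N,\infty}+\Lambda_t/N| .
$$
Lemma A.4 also shows that $\mathcal V^\infty_{\eta,t}(h)\le C$. Part (i) now gives (iii) for $M=\infty$, and part (ii) extends it to all $M\ge2$. ∎

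### A.7. Supporting results for Theorem 4.6

Assume (A1–A4). The first lemma is standard; see [1] for $p=2$.

**Lemma A.2.** *We have $\mathbb E[\gamma_t^N(\mathbf 1)]=\gamma_t(\mathbf 1)$ and, for $p\ge2$, $\|\gamma_t^N(\mathbf 1)\|_p^2\le(1+pB^2/N)^t\,\gamma_t(\mathbf 1)^2$.*

*Proof.* Let $\Gamma_s=\gamma_s^N(\mathbf 1)/\gamma_s(\mathbf 1)$ and $\psi_s=\gamma_s(\mathbf 1)\mathbf Q_{s+1:t}[\mathbf 1]/\gamma_t(\mathbf 1)$. Since $\eta_s(\psi_s)=1$ and $\sup\psi_s\le B\inf\psi_s$, we have $0\le\psi_s\le B$.

By (A.1), $\Gamma_s\eta_s^N(\psi_s)$ is a martingale with mean one and final value $\Gamma_t$. Its increment at time $s$ is a sum of $N$ martingale differences bounded by $B\Gamma_s/N$, and it vanishes for $s=t$. Theorem B.1 gives $\|\Gamma_t\|_p^2\le1+(pB^2/N)\sum_{s<t}\|\Gamma_s\|_p^2$. The claim follows by induction. ∎

**Lemma A.3.** *Start a walk at time $t$ with one coordinate fixed and the other uniform on $[N]$. Let $X$ be the probability, given the particles and the layers, that it follows $b$.*

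*(i) If $2\le M<\infty$ and $p\ge2$ is an integer, then $\mathbb E[X^p\mid\Xi]\le(C/N^p)^{|b|}$, with $C=C(B,p)$.*

*(ii) If $M=1$, then $\mathbb E[X^2\mid\Xi]\le\{C(t+1)/N^2\}^{|b|}$, with $C=C(B)$.*

*Proof.* Work given $\Xi$. The $p$-th moment of $X$ is the probability that $p$ walks, independent given the layers, all follow $b$. Once the layers are averaged out, these walks form a Markov chain. At each step every walk picks a layer, and the distinct pairs (layer, index) in use jump independently according to $\beta_s$.

Cut time into segments $[s:u]$ such that $b_s=1$, $b_r=0$ for $s<r\le u$, and either $u=t$ or $b_{u+1}=1$. There are $|b|$ such segments. Condition on the history of the walks at times larger than $u$, on which they all follow $b$. Condition also on one coordinate of each walk at time $u$: the fixed one if $u=t$, and $K_u$ otherwise. The remaining $p$ coordinates are then independent, with point masses at most $B/N$.

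It suffices to bound the conditional probability $\pi$ that all walks follow $b$ on $[s:u]$, by $CN^{-p}$ in case (i) and by $C(t+1)N^{-2}$ in case (ii). If $u=s$, then $\pi\le(B/N)^p$, so assume $u>s$. Choose $\lambda\ge B$ such that $(1+2pB/\lambda)^{2p}\le7/6$. We may assume $N\ge2\lambda$, since the claim is otherwise trivial.

Let $\mathsf H_r$ be the multigraph whose vertices are the indices occupied at time $r$, with one edge $\{K_r,L_r\}$ for each walk. For a multigraph with $p$ edges, $\mathsf v$ vertices and $\mathsf c$ components, put
$$
\chi=p-\mathsf v+\mathsf c\in[0:p],\qquad\Psi=(N/\lambda)^{\chi}\,2^{\,p-\mathsf c}.
$$
Identifying two vertices of the same component raises $\chi$ by one. Identifying vertices of different components lowers $\mathsf c$ by one and leaves $\chi$ unchanged. Every identification thus multiplies $\Psi$ by a factor in $[2,N/\lambda]$.

Suppose $\mathsf H_r$ has no loop. After the walks have picked their layers, let $\mathsf H_r^*$ be the multigraph with the same edges whose vertices are the pairs (layer, index) in use. Both $\mathsf H_r$ and $\mathsf H_{r-1}$ are obtained from $\mathsf H_r^*$ by identifications.

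For all walks to meet at time $s$, each component of $\mathsf H^*_{s+1}$ must jump to a single index. By (A.3), this has probability at most $(B/N)^{p-\chi(\mathsf H^*_{s+1})}\le(B/N)^{p-\chi(\mathsf H_{s+1})}$. Writing $E_r$ for the event that $\mathsf H_u,\dots,\mathsf H_r$ have no loop, we obtain
$$
\pi\le(B/N)^p\,\mathbb E\big[N^{\chi(\mathsf H_{s+1})}\mathbb 1_{E_{s+1}}\big].\tag{A.16}
$$

*Case (i).* Let $\mathsf H_r$ have no loop. If no two edges share a vertex, then $\Psi(\mathsf H_r^*)=1$. Otherwise, two edges that share a vertex pick different layers with probability at least $1/2$, and in that case $\Psi(\mathsf H_r^*)\le\Psi(\mathsf H_r)/2$. Since $\Psi(\mathsf H_r^*)\le\Psi(\mathsf H_r)$ always holds, the conditional mean of $\Psi(\mathsf H_r^*)$ is at most $\frac34\Psi(\mathsf H_r)+1$.

Now let the at most $2p$ vertices of $\mathsf H_r^*$ jump one at a time. Each lands on an already occupied index with probability at most $2pB/N$. Each jump therefore multiplies the mean of $\Psi$ by at most $1+2pB/\lambda$, and all of them together by at most $7/6$. Thus $a_r=\mathbb E[\Psi(\mathsf H_r)\mathbb 1_{E_r}]$ satisfies
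$$
a_{r-1}\le\tfrac78a_r+\tfrac76 .
$$

At time $u$, first regard the $p$ random coordinates as new, distinct vertices. This gives a forest, for which $\Psi\le2^p$. Placing these vertices one at a time, as above, gives $a_u\le\frac762^p$. Hence $a_r\le\max\{10,2^{p+1}\}$ for all $r$. Since $N^\chi\le\lambda^p\Psi$, (A.16) yields $\pi\le CN^{-p}$.

*Case (ii).* With two edges and no loop, $\chi=1$ if the edges coincide, and $\chi=0$ otherwise. They coincide at time $u$ with probability at most $2B/N$.

If they differ at time $r$, some vertex of the second edge jumps independently of both vertices of the first. The edges then coincide at time $r-1$ with probability at most $2B/N$. By a union bound over the first time of coincidence, the expectation in (A.16) is at most $1+2B(u-s)\le C(t+1)$. ∎

### A.8. Supporting results for Theorem 5.1

**Lemma A.4.** *Assume (A1–A4). Let either $f=\mathbf 1$ and $\theta=1$, or $f=h-\eta_t(h)$ with $|h|_\infty\le1$ and $\theta=\varrho$. Define*
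$$
f_s=\frac{\gamma_s(\mathbf 1)}{\gamma_t(\mathbf 1)}\mathbf Q_{s+1:t}[f],\qquad v_t(k)=\frac{f(\xi_t^k)-\eta_t^N(f)+\eta_t(f)}N,\qquad v_{s-1}=v_s\beta_s .
$$
*Then, with $C=C(B)$ and for all $s\le t$,*
$$
|f_s|_\infty\le C\theta^{t-s},\qquad\big\|N|v_s|_2^2-\eta_s(f_s^2)\big\|_2\le C\theta^{t-s}/\sqrt N .
$$

*Proof.* We have $f_{s-1}(y)=\int\eta_s(\mathrm dx)f_s(x)k_s(x,y)$, where
$$
k_s(x,y)=\frac{g_{s-1}(y)m_s(y,x)}{\eta_{s-1}(g_{s-1}m_s(\cdot,x))}\in[1/B,B].
$$
So $f_{s-1}\eta_{s-1}$ is the image of $f_s\eta_s$ under the Markov kernel $k_s(x,y)\eta_{s-1}(\mathrm dy)$, which contracts signed measures of zero mass by the factor $\varrho$. Hence $|f_{s-1}|_\infty\le B\eta_s(|f_s|)\le2B\theta^{t-s}$. In the same way, (A.3) gives $N|v_s|_\infty\le C\theta^{t-s}$.

Let $\mathsf e_s=\eta_s^N(f_s)-\eta_s(f_s)$ and $\hat v_s(i)=\{f_s(\xi_s^i)-\mathsf e_s\}/N$. Each $\hat v_s$ has mass $\eta_t(f)$, and $\hat v_t=v_t$. For $i\in[N]$,
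$$
N(\hat v_s\beta_s)(i)=\sum_kf_s(\xi_s^k)\beta_s(k,i)-\mathsf e_s\sum_k\beta_s(k,i).
$$
The last term is at most $B|\mathsf e_s|$ in absolute value. Given $\mathcal G_{s-1}$, the first sum has independent terms bounded by $C/N$. By (A.1), its conditional mean is
$$
f_{s-1}(\xi_{s-1}^i)\,\frac{\eta_{s-1}(g_{s-1})}{\eta_{s-1}^N(g_{s-1})}.
$$
Theorem B.2 and (A4) now give $\|N(\hat v_s\beta_s-\hat v_{s-1})(i)\|_2\le C/\sqrt N$. Summing over $i$, the norm $|\hat v_s\beta_s-\hat v_{s-1}|_1$ is at most $C/\sqrt N$ in $\mathbf L_2$.

These differences have zero mass, and
$$
v_s-\hat v_s=\sum_{r=s+1}^t(\hat v_r\beta_r-\hat v_{r-1})\beta_{r-1}\cdots\beta_{s+1}.
$$
By contraction, $|v_s-\hat v_s|_1$ is also at most $C/\sqrt N$ in $\mathbf L_2$. Finally,
$$
N\big||v_s|_2^2-|\hat v_s|_2^2\big|\le N(|v_s|_\infty+|\hat v_s|_\infty)\,|v_s-\hat v_s|_1\le C\theta^{t-s}|v_s-\hat v_s|_1 .
$$
By Theorem B.2, $N|\hat v_s|_2^2=\eta_s^N(\{f_s-\mathsf e_s\}^2)$ is within $C|f_s|_\infty^2/\sqrt N$ of $\eta_s(f_s^2)$ in $\mathbf L_2$. This completes the proof. ∎

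## Appendix B. Technical results

**Theorem B.1** ([16, Proposition 2.1]). *Let $p\ge2$, and let $X,Y\in\mathbf L_p$ satisfy $\mathbb E[Y\mid X]=0$. Then*
$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

**Theorem B.2** ([5, Theorem 7.4.4]). *Under (A1–A4), there is a constant $C$, depending only on $B$, such that for all $N$, $t$ and bounded measurable $f$,*
$$
\|\eta_t^N(f)-\eta_t(f)\|_2\le C|f|_\infty/\sqrt N .
$$
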